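# Strong Properness of the Interval-Censored Logarithmic Score and the Exact Worst-Case Rate of Its Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Yanagisawa and Akiyama proved that, under the constant-sum assumption, the logarithmic score identifies the probabilities of observable intervals. To identify the distribution function at the monitoring times, they required independent monitoring. For absolutely continuous event times supported on an interval, we show that constant-sum suffices: the excess score is at least twice the mean squared error at the observed endpoints. The constant is optimal and the assumption is necessary.

For $n$ independent observations without covariates, we then determine the worst-case value of this error for the minimizer of the empirical score. Over all constant-sum mechanisms, including those with exact observations, it has exact order $n^{-2/5}$. Under independent monitoring with at most $K\ge1$ visits on average and no exact observations, it has exact order $\min\{\sqrt{K/n},\,n^{-2/5}\}$. An estimator that sees only the intervals and does not know the mechanism can at best replace $n$ by $n\log n$ in these rates. We also extend the calibration metric IC-Cal to the constant-sum assumption.

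## 1. Introduction

In many follow-up studies, an event is known only to have occurred between two visits. Its distribution is usually estimated by minimizing the interval-censored logarithmic score, and justifying this requires an assumption on the censoring. The usual choices, from strongest to weakest, are independent monitoring, non-informative censoring, and the constant-sum assumption.

Yanagisawa & Akiyama (2026), henceforth YA, distinguish two guarantees. A *strictly $Y$-proper* score identifies the distribution function at the observable times. A *strictly $LR$-proper* score identifies its increments over observable intervals. YA prove the first under independent monitoring. Under constant-sum they prove the second, together with a statement on the exactly observed region. They also give an example in which the increments do not determine the distribution function.

We first show that this loss cannot occur under constant-sum. The score is strictly $Y$-proper and satisfies a sharp quadratic inequality, with no restriction on the number or distribution of the visits.

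Our main contribution is the finite-sample form of this statement. Classical cube-root rates for the score minimizer assume a single visit or regularity of the monitoring distribution. We assume only constant-sum, and we find the worst-case rate up to absolute constants. The root mean squared error is of order $(K/n)^{1/4}$ until the mean number of visits $K$ reaches $n^{1/5}$. Beyond that point it is of order $n^{-1/5}$.

Finally, we answer the question with which YA conclude, by extending their calibration identity to constant-sum mechanisms.

## 2. Interval-Censored Data

After a monotone change of time, the event time $Y$ lies in $(0,1]$. We assume throughout that its distribution function $F$ is absolutely continuous and strictly increasing. We use the same letter for a distribution function and its measure.

An observation is a pair $(L,R)$ with law $P$. If $L<R$, it reports that $Y\in I=(L,R]$. If $L=R$, it is exact, and $I=\{Y\}$. This covers Case-$K$ and partly interval-censored data. The endpoints need not be discrete.

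We measure the error of a distribution $G$ on $(0,1]$ at the observed endpoints:
$$d^2(G)=\mathbb E\max\{(G(L)-F(L))^2,\ (G(R)-F(R))^2\}.$$
When $G$ is an estimator, this expectation is over a fresh observation.

## 3. Assumptions on the Censoring Mechanism

Define the measure $k(dI)=P(dI)/F(I)$ on censored intervals. Put
$$e(y)=\Pr(L=R\mid Y=y),\qquad c(y)=k\{I:y\in I\}+e(y).$$
Fubini's theorem gives $\int c\,dF=1$.

**Assumption 3.1 (Constant-sum).** $c(y)=1$ for $F$-almost every $y$.

This condition is due to Williams & Lagakos (1977) and Oller et al. (2004). It includes Assumption 3.3 of YA, as well as the version for exact observations used in their Appendix B.4.

*Independent monitoring* means that the schedule $M$ of visits is independent of $Y$. For $1\le K\le\infty$, let $\mathcal I(K)$ be the class of independent-monitoring models with no exact observations and $\mathbb E|M|\le K$. Schedules are finite and may be empty. Only the interval containing $Y$ is recorded. These models satisfy Assumption 3.1.

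For any model, put $\kappa=\mathbb E[1/F(I)]\in[1,\infty]$. On $\mathcal I(K)$ we have $\kappa=\mathbb E|M|+1\le K+1$. If exact observations have positive probability, then $\kappa=\infty$.

## 4. Strictly Proper Scoring Rules

### 4.1. Strong Properness

For $G$ with density $g$, the logarithmic score $S(G,I)$ is $-\log G(I)$ if $L<R$, and $-\log g(L)$ otherwise. Write
$$\operatorname{Reg}(G)=\mathbb E[S(G,I)-S(F,I)].$$

**Theorem 4.1.** The following are equivalent.

(a) Assumption 3.1 holds.

(b) $\operatorname{Reg}(G)\ge0$ whenever $dG/dF$ is bounded away from zero and infinity.

(c) $\operatorname{Reg}(G)\ge2d^2(G)$ for every absolutely continuous $G$.

The constant $2$ cannot be increased.

By continuity, (c) shows that a forecast with zero excess score equals $F$ on the supports of $L$ and $R$. Thus the conclusions of Theorems 4.6–4.7 of YA hold under the hypotheses of their Theorems 4.8–4.9. With covariates, one applies the theorem conditionally and averages (c).

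**The example of YA.** In their example, the intervals $(0,2]$, $(1,3]$ and $(2,4]$ have $k$-masses $2/3$, $1/2$ and $2/3$. Hence $c=2/3$ on $(0,1]$, and the example is not a constant-sum model.

### 4.2. Finite-Sample Guarantees

Let $I_1,\dots,I_n$ be independent observations, without covariates. Let $\hat F_n$ be any measurable choice of minimizer of $-\sum_i\log G(I_i)$ over all distributions on $(0,1]$. This is the nonparametric maximum likelihood estimator of Turnbull (1976). As usual, an exact observation contributes its point mass.

**Theorem 4.2.** There is an absolute constant $C$ such that, under Assumption 3.1, for all $n\ge1$ and $x>0$, with probability at least $1-e^{-x}$,
$$d^2(\hat F_n)\le C\Big(\min\big\{\sqrt{\kappa/n},\ n^{-2/5}\big\}+\frac xn\Big).$$

**Theorem 4.3.** There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le K\le\infty$,
$$\sup_{\mathcal I(K)}\mathbb E\,d^2(\hat F_n)\ge c\min\big\{\sqrt{K/n},\ n^{-2/5}\big\}.$$
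Moreover, every estimator $\tilde F_n$ based only on $I_1,\dots,I_n$ satisfies
$$\sup_{\mathcal I(K)}\mathbb E\,d^2(\tilde F_n)\ge c\min\big\{\sqrt{K/(n\log n)},\ (n\log n)^{-2/5}\big\}.$$

The two theorems give the exact order of the worst-case risk of $\hat F_n$, both on each $\mathcal I(K)$ and on the class of all constant-sum models. Proofs are in Appendix B.

**Why the rate stops depending on $K$.** Suppose that a fraction $\theta$ of the schedules visit a short window of probability at most $\lambda\theta$. Appendix A shows that the positions of visits within such windows can be forgotten, in arbitrarily many windows at once, at a total cost of order $\lambda$ in $d$. Regions with many visits therefore need no fine description.

## 5. Calibration Metric

For $\alpha<\beta$, let $\pi(u,\alpha,\beta)$ be $(u-\alpha)/(\beta-\alpha)$ clipped to $[0,1]$. Let $\pi(u,\alpha,\alpha)=1\{\alpha\le u\}$. The metric IC-Cal measures departures from the identity
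$$\mathbb E\,\pi(u,F(L),F(R))=u\qquad(0\le u\le1).\tag{1}$$
YA prove (1) under non-informative censoring.

**Theorem 5.1.** Identity (1) holds if and only if Assumption 3.1 holds.

Consequently, if constant-sum holds conditionally on covariates, the true conditional distribution has zero IC-Cal. Identity (1) is a self-consistency equation, and the argument is close to the likelihood calculations of Oller et al. (2004).

## 6. Related Work

Oller et al. (2007) showed that constant-sum identifies the probabilities of observable intervals. Lawless & Babineau (2006) studied which features of an independent inspection process can be estimated from such data. For right censoring, Rindt et al. (2022) proved properness of the logarithmic score, and Jonkers et al. (2026) construct further proper scores under conditionally independent censoring.

Schick & Yu (2000) and van der Vaart & Wellner (2000) proved consistency of $\hat F_n$ with a random number of visits. Cube-root global rates are known for a single visit (van de Geer, 1993). They are also known for several visits, up to logarithms, under regularity conditions (Geskus & Groeneboom, 1999; Song, 2004). Theorem 4.3 shows that a bound on the mean number of visits cannot replace those conditions. The role of the unknown mechanism resembles that in Robins & Ritov (1997).

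Several of our tools are borrowed. Lemma A.1(ii) is the factorization argument of Gill et al. (1997). Lemma A.1(i) is ordinary flow decomposition, which fails for general set-valued observations (Gill & Grünwald, 2008). Appendix B.2 uses likelihood bracketing, as in Wong & Shen (1995). The lower bound uses moment matching, with the reweighting device of Wu & Yang (2016). Lemma A.2 is reminiscent of the mass-movement problem of Paterson et al. (2009), but does not use their results.

## 7. Conclusion

Constant-sum is exactly the condition under which the logarithmic score is proper. It also implies a sharp endpoint inequality and a uniform rate for the score minimizer, whose order we have determined.

A logarithmic gap remains for the best possible estimator. Our lower bound also restricts only the mean number of visits, and does not settle the case of a fixed number.

## References

- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*
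- Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. *Ann. Statist.*
- Gill, R. and Grünwald, P. (2008). An algorithmic and a geometric characterization of coarsening at random. *Ann. Statist.*
- Gill, R., van der Laan, M. and Robins, J. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *Proc. First Seattle Symposium in Biostatistics.*
- Jonkers, J., Van Wallendael, G., Duchateau, L. and Van Hoecke, S. (2026). Proper scoring rules for right-censored survival data. arXiv:2606.06393.
- Lawless, J. and Babineau, D. (2006). Models for interval censoring and simulation-based inference for lifetime distributions. *Biometrika.*
- Oller, R., Gómez, G. and Calle, M. L. (2004). Interval censoring: model characterizations for the validity of the simplified likelihood. *Canad. J. Statist.*
- Oller, R., Gómez, G. and Calle, M. L. (2007). Interval censoring: identifiability and the constant-sum property. *Biometrika.*
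- Paterson, M., Peres, Y., Thorup, M., Winkler, P. and Zwick, U. (2009). Maximum overhang. *Amer. Math. Monthly.*
- Rindt, D., Hu, R., Steinsaltz, D. and Sejdinovic, D. (2022). Survival regression with proper scoring rules and monotonic neural networks. *AISTATS.*
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*
- Schick, A. and Yu, Q. (2000). Consistency of the GMLE with mixed case interval-censored data. *Scand. J. Statist.*
- Song, S. (2004). Estimation with univariate "mixed case" interval censored data. *Statist. Sinica.*
- Turnbull, B. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. R. Stat. Soc. B.*
- van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.*
- van der Vaart, A. and Wellner, J. (2000). Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. *High Dimensional Probability II.*
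- Williams, J. and Lagakos, S. (1977). Models for censored survival analysis: constant-sum and variable-sum models. *Biometrika.*
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory.*
- Yanagisawa, H. and Akiyama, S. (2026). A strictly proper scoring rule and a calibration metric for interval-censored data analysis.

## A. Relationship between Constant-Sum Laws and Monitoring Schedules

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For probability measures, $H^2$ is at most $\|P-Q\|_1$ and at most $\mathrm{KL}(Q\|P)$. Unnamed constants $c,C$ are absolute and may change between occurrences.

### A.1. Partitions and Flows

Put
$$q(a,b)=\frac{3(a-b)^2}{2(a+2b)},\qquad q(0,0)=0.$$
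Then
$$q(a,b)\le a\log(a/b)-a+b,\qquad q(a,b)\le\tfrac94(\sqrt a-\sqrt b)^2.\tag{2}$$
The first inequality is the usual one in the proof of Pinsker's inequality. The second follows from $(\sqrt a+\sqrt b)^2\le\frac32(a+2b)$.

For distributions $G,G'$ and a partition into intervals $I_j$ with endpoints $t_j$, Cauchy–Schwarz gives
$$2\max_j(G(t_j)-G'(t_j))^2\le\tfrac12\Big(\sum_j|G(I_j)-G'(I_j)|\Big)^2\le\sum_jq(G(I_j),G'(I_j)).\tag{3}$$

Now take finitely many ordered atoms and a finite family of intervals of atoms that includes all singletons. Repeated intervals are allowed. A *unit flow* is a function $k\ge0$ on this family with $\sum_{I\ni j}k(I)=1$ for every atom $j$. If $G$ is a distribution on the atoms, then $kG:I\mapsto k(I)G(I)$ is a probability law on the family.

**Lemma A.1.**

(i) Every unit flow is a mixture of indicators of partitions.

(ii) If $G$ maximizes $\sum_IP(I)\log G(I)$, then $P=kG$ for a unit flow $k$.

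(iii) If $P=kG$ and $P'=k'G'$, then
$$\sum_IP(I)\max_{t\text{ an end of }I}(G(t)-G'(t))^2\le\tfrac94H^2(P,P'),$$
$$\sum_IG'(I)\big(\sqrt{k(I)}-\sqrt{k'(I)}\big)^2\le2H^2(P,P').$$

*Proof.* (i) Regard each interval as a directed edge between its ends. Subtracting the constraints at adjacent atoms shows that flow is conserved at each interior boundary. The graph is acyclic, so the flow decomposes into paths, and these are partitions.

(ii) The optimality conditions are $\sum_{I\ni j}P(I)/G(I)\le1$, with equality if $G\{j\}>0$. Take $k=P/G$, with $0/0=0$, and put each deficit on the corresponding singleton.

(iii) All four products of a flow with a distribution have mass one. Hence
$$2H^2(P,P')=\sum_I\big[(k+k')(G+G')-4\sqrt{kk'GG'}\big].$$
Each summand is at least $(k+k')(\sqrt G-\sqrt{G'})^2$, and also at least $(G+G')(\sqrt k-\sqrt{k'})^2$. The second bound proves the second claim. For the first claim, average (3) over the partitions in (i), and use (2) and the first bound. ∎

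### A.2. A Rigidity Lemma

**Lemma A.2.** Let $V_a$ be finitely many continuous piecewise linear functions on $[0,1]$ that vanish at both ends. Let $m_a>0$ be weights with $\sum_am_aV_a\equiv0$. Suppose that, for each $x\in(0,1)$, some index set $B$ contains every $a$ for which $V_a$ has a kink at $x$, and satisfies
$$\operatorname{diam}\{V_a(x):a\in B\}\le\beta\,m(B).$$
Then $|V_a|\le\beta\sum_{b\ne a}m_b$ for every $a$.

*Proof.* Fix $\beta'>\beta$. Put $f(u)=\beta'u(\sum_am_a-u)$ and
$$\Psi_S(x)=\sum_{a\in S}m_aV_a(x)-f(m(S)),\qquad\Psi=\max_S\Psi_S.$$
Let $S$ attain the maximum at $x$. Suppose that $B\cap S$ and $B\setminus S$ are both nonempty. Denote their weights by $u_1,u_2$ and their weighted mean values at $x$ by $v_1,v_2$.

Removing $B\cap S$ from $S$, or adding $B\setminus S$, cannot increase $\Psi_S(x)$. Therefore
$$v_1\ge f'(m(S))+\beta'u_1,\qquad v_2\le f'(m(S))-\beta'u_2.$$
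This gives $v_1-v_2\ge\beta'm(B)$, contradicting the hypothesis.

So $S$ contains all of $B$ or none of it. Since $\sum_am_aV_a\equiv0$, the function $\Psi_S$ is affine near $x$ in either case. The piecewise linear function $\Psi$ thus has a local supporting line at every interior point, and is convex. It vanishes at both ends, so $\Psi\le0$.

Take $S=\{a\}$ and its complement, and let $\beta'\downarrow\beta$. ∎

### A.3. Rounded Endpoints

Consider ordered *cells* $1,\dots,N$. A *type* $(i,j)$, with $i\le j$, records the cells containing the two ends of an observation.

We represent types as intervals of $2N-1$ atoms. Type $(i,i)$ is the *inner atom* $2i-1$. For $i<j$, type $(i,j)$ is $\{2i,\dots,2j-2\}$.

A *chain* visits cells $1=i_0<\dots<i_p=N$ and puts a probability distribution on the types $(i_a,i_a)$ and $(i_a,i_{a+1})$. These types partition the atoms. The chain's two *levels* at a visited cell are its cumulative masses just before and just after the inner atom.

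Given closed intervals $\Gamma_i$, let $\mathcal C(\Gamma)$ be the set of laws of mixtures of chains whose levels at each visited cell $i$ lie in $\Gamma_i$. This set is a polytope.

**Lemma A.3.** Let $0<\lambda\le1$, $\eta=\lambda^2$, and $0=g_1\le\dots\le g_N=1$. Let $Q$ be a finite mixture of chains, and let $\theta_i$ be the total weight of those visiting cell $i$. Suppose that all levels at cell $i$ lie in
$$[g_i,\ g_i+12\lambda(\theta_i+\eta)].$$
Then there are a unit flow $k$ and a distribution $G$ with $kG\ge Q/(1+\eta)$, such that $G$ is within $14\lambda$ of $g_i$ at both ends of the $i$th inner atom, for every $i$.

*Proof.* Add, with weight $\eta$, a chain that visits every cell, charges every atom, and has levels within $\lambda\eta$ of the $g_i$. Normalize the resulting measure and factor it as $kG$ by Lemma A.1(ii). Every atom has positive $G$-mass.

Lay out the atoms on $[0,1]$ with lengths given by $G$. For each chain $a$, spread the mass of each of its types uniformly over the corresponding interval. Let $x+V_a(x)$ be the resulting distribution function. The unit-flow equations say that the weighted sum of the $V_a'$ is zero, so the weighted sum of the $V_a$ is zero.

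Kinks occur only at ends of inner atoms. At an end of the $i$th inner atom, let $B$ consist of the chains visiting cell $i$, including the added chain. Their weight is $\theta_i+\eta$, and their values have diameter at most $13\lambda(\theta_i+\eta)$. Lemma A.2 gives $|V_a|\le13\lambda$ for the added chain, which proves the claim. ∎

## B. Proofs

### B.1. Proof of Theorem 4.1

Assume (a). Fatou's lemma, applied from either side along points where $c=1$, gives
$$k\{l<y\le r\}\le1,\qquad k\{l\le y<r\}\le1\qquad\text{for every }y.\tag{4}$$
We may therefore take $e(y)=1-k\{I\ni y\}\ge0$ everywhere.

For any distribution $G$, define a law $Q_G$ by $G(I)k(dI)$ on intervals and by $e\,dG$ on exact observations. This is a probability measure, and $Q_F=P$.

Let $\mu$ be the measure $q(dF/d\nu,dG/d\nu)\,d\nu$, where $\nu=F+G$. We claim that
$$2d^2(G)\le\int q(F(I),G(I))\,k(dI)+\int e\,d\mu.\tag{5}$$

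Write $D=G-F$. For $I=(l,r]$, put
$$\ell(I)=q(F(I),G(I))-2F(I)\max\{D(l)^2,D(r)^2\}.$$
Let $\Psi(t)$ be the infimum of $\sum_j\ell(I_j)$ over finite interval partitions of $(0,t]$, with $\Psi(0)=0$. Then $\Psi\ge-2$, and (3) gives $\Psi(1)\ge0$. Also
$$\Psi(r)-\Psi(l)\le\ell((l,r])\le\tfrac32(F+G)((l,r]).$$
Thus $\Psi$ has bounded variation.

Replace $\Psi$ by its right limits on $[0,1)$. The displayed inequalities persist, and now $\Psi(0)\le0$. The signed measure $d\Psi$ on $(0,1]$ therefore has nonnegative total mass.

Since $q$ is convex and homogeneous, $q(F(I),G(I))\le\mu(I)$. Summing over fine partitions and using right continuity gives
$$d\Psi\le d\mu-2D^2\,dF.$$
Fubini's theorem, which applies by (4), now yields
$$0\le\int d\Psi=\int\Psi(I)\,k(dI)+\int e\,d\Psi\le\int\ell\,dk+\int e\,d\mu-2\int eD^2\,dF.$$
This is (5). Combining it with (2), we obtain
$$2d^2(G)\le\mathrm{KL}(P\|Q_G),\qquad d^2(G)\le\tfrac98H^2(P,Q_G).\tag{6}$$
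For absolutely continuous $G$, the divergence equals $\operatorname{Reg}(G)$. Hence (a) implies (c), and (c) clearly implies (b).

Assume (b). Take $dG_t=(1+t\varphi)\,dF$, where $\varphi$ is bounded and $\int\varphi\,dF=0$. The derivative of $\operatorname{Reg}(G_t)$ at zero is $-\int\varphi c\,dF$, and it must vanish. So $c$ is constant almost everywhere, and $\int c\,dF=1$ gives (a).

Finally, take a single visit at the median of $F$, and let $G$ equal $\frac12+u$ there. Then $d^2(G)=u^2$ and $\operatorname{Reg}(G)=-\frac12\log(1-4u^2)\sim2u^2$ as $u\to0$. ∎

### B.2. Proof of Theorem 4.2: The Bound Involving $\kappa$

Suppose $\kappa<\infty$. Let $\nu$ be the sum of the two endpoint marginals of $k$, so that $\nu$ has mass $2\kappa$. Choose $0=t_0\le\dots\le t_m=1$ such that each open gap has $\nu$-mass at most $2\kappa/m$.

The sequence $(\lfloor mG(t_j)\rfloor)_j$ takes at most $4^m$ values. By monotonicity, it determines functions $G_-\le G\le G_+$ with $\int(G_+-G_-)\,d\nu\le4\kappa/m$. Put $U((l,r])=G_+(r)-G_-(l)$. Then $U\ge G$ on intervals, and $\int(U-G)\,dk\le4\kappa/m$.

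Let $a(U)=\int\sqrt{UF}\,dk$. By Markov's inequality, with probability at least $1-e^{-x}$, every such $U$ satisfies
$$\prod_i\sqrt{U(I_i)/F(I_i)}\le a(U)^n4^me^x.$$
For the $U$ associated with $G=\hat F_n$, the left side is at least one. Hence $1-a(U)\le(m\log4+x)/n$.

On each interval,
$$\sqrt{UF}-\sqrt{GF}\le\tfrac14(\sqrt F-\sqrt G)^2+U-G.$$
Also $H^2(P,Q_G)=2-2\int\sqrt{FG}\,dk\ge\int(\sqrt F-\sqrt G)^2\,dk$. Therefore
$$a(U)\le1-\tfrac14H^2(P,Q_G)+4\kappa/m.$$
Take $m=\lceil\sqrt{\kappa n}\rceil$ and apply (6). ∎

### B.3. Proof of Theorem 4.2: The Uniform Bound

Change time so that $F(t)=t$. Let $\delta$ be a power of two with $n^{-3/5}/2<\delta\le n^{-3/5}$. Put $\lambda=\delta^{1/3}$ and $\eta=\lambda^2$, so that
$$\eta\asymp\frac1{n\delta}\asymp n^{-2/5}.$$

To treat exact observations as intervals, replace each time $t$ by two points $t^-<t^+$. Add a bottom point $\bot$ and a top point $\top$, and call this ordered set $\mathbb T$. Extend distribution functions by
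$$G(t^+)=G(t),\quad G(t^-)=G(t-),\quad G(\bot)=0,\quad G(\top)=1.$$
A censored observation has ends $L^+,R^+$, and an exact one has ends $L^-,L^+$. In both cases $G(I)$ is the increment of $G$ between the ends.

**Step 1: a short description of the estimator.** We construct a finite *record* of $\hat F_n$. The construction may use $P$.

We maintain a nondecreasing function $G$ on $\mathbb T$, initially $\hat F_n$, and a partition of $\mathbb T$ into order intervals called cells. The cells $\{\bot\}$ and $\{\top\}$ are frozen. Initially the remaining points form one active cell.

For a cell $c$, let $\Phi_c$ be the closure of its set of $F$-values. Let $\Gamma_c$ be the smallest closed interval with ends in $\delta\mathbb Z$ that contains its $G$-values.

The stages are $s=1,\frac12,\dots,2\delta$. At the start of stage $s$, the map $(F,G)$ sends distinct active cells into distinct dyadic squares of side $s$. Here dyadic intervals are open on the left and closed on the right, with zero assigned to the first. By monotonicity there are at most $2/s$ active cells. Each stage has four parts.

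1. Record $\Gamma_c$ for each active cell. For an observation $I$ with end cells $c,c'$, put
$$D_s(I)=s+\operatorname{diam}(\Gamma_c\cup\Gamma_{c'})+\operatorname{diam}(\Phi_c\cup\Phi_{c'}).$$
Freeze an active cell $c$, and call it *heavy*, if
$$\Lambda_c:=\int_{I\text{ has an end in }c}\frac{s}{D_s(I)}\,P(dI)\ge\frac{s^2}{\lambda}.\tag{7}$$

2. For each remaining active cell, let $y_c$ be the midpoint of its dyadic $G$-interval. Record whether $A_c=\{x\in c:G(x)\le y_c\}$ is empty, is all of $c$, or is neither. In the last case call $c$ *split*.

   Split cells have distinct dyadic $G$-intervals, so there are at most $1/s$ of them. Let $N(I)$ count the split cells between the end cells of $I$, inclusive.

3. For a split cell $c$, let $\nu_c$ be the sum of the endpoint marginals of $P(dI)/N(I)$, restricted to $c$. Record $v=\lfloor n\nu_c(A_c)\rfloor$.

   Let $A_c^-$ and $A_c^+$ be the intersection and the union of all initial segments of $c$ that give this value of $v$. Then $Z_c=A_c^+\setminus A_c^-$ satisfies $\nu_c(Z_c)\le1/n$. Lower $G$ to $y_c$ on $A_c^+\setminus A_c$.

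4. Divide each active cell according to the dyadic squares of side $s/2$, and discard empty parts.

After the last stage, record the remaining intervals $\Gamma_c$. Call the final function $G^*$.

The modifications preserve monotonicity and do not enlarge any $\Gamma_c$. The record determines all cells and all sets $Z_c$. Each final cell is either heavy or has $|\Gamma_c|,|\Phi_c|\le\delta$.

**Step 2: there are at most $e^{C/\delta}$ records.** Fix a stage. Choose points $x_1<\dots<x_p$, one in each split cell, and put $x_0=\bot$ and $x_{p+1}=\top$. Define
$$u_j=s+(F+G)(x_{j+1})-(F+G)(x_j),\qquad0\le j\le p.$$
Then $\sum_ju_j\le4$. If $I$ spans the split cells $a,\dots,b$, then $D_s(I)\le\sum_{j=a-1}^bu_j$, because $2\delta\le s$.

For a split cell $c$, let $T_c$ be the supremum of $D_s(I)/(sN(I))$ over observations with an end in $c$. By the preceding bound, $T_c$ is at most $2/s$ times the uncentered maximal average of $(u_j)$ at the index of $c$.

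The discrete Hardy–Littlewood inequality says that this maximal average exceeds $t$ at no more than $2\sum_ju_j/t$ indices. Hence $\#\{c:T_c>t\}\le16/(st)$. Since there are at most $1/s$ split cells, it follows that
$$\sum_c\log(1+T_c)\le C/s.$$

Split cells violate (7), so
$$n\nu_c(c)\le2nT_c\Lambda_c\le CT_c(s/\delta)^2.$$
Each recorded symbol comes from an alphabet determined by the earlier symbols. Along any record, the sum of the logarithms of the alphabet sizes is at most
$$\sum_s\frac Cs\log\frac{2s}\delta+\frac C\delta\le\frac C\delta.$$
Choosing every symbol uniformly at random thus produces each possible record with probability at least $e^{-C/\delta}$. This proves the claim.

**Step 3: the modifications are small.** Suppose that $I$ has an end in one of the sets $Z_c$ at stage $s$. Before the modification, $G(I)\ge(N(I)-2)s$. The modification decreases $G(I)$ by at most $s/2$. It therefore retains at least the fraction
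$$w_s(I)=(1-2/N(I))_+$$
of $G(I)$. Put $w_s(I)=1$ for all other observations, and let $w=\prod_sw_s$.

The function $w$ is determined by the record and takes finitely many values. Moreover,
$$G^*(I)\ge w(I)\hat F_n(I),\qquad\int(1-w)\,dP\le\sum_s\frac2{ns}\le C\eta.\tag{8}$$
Since $1/N(I)\ge s$, the expected change at the two ends during stage $s$ is at most $\sum_c\nu_c(Z_c)\le1/(ns)$. Hence
$$\int\max_{x\text{ an end of }I}|G^*(x)-\hat F_n(x)|\,P(dI)\le C\eta.\tag{9}$$

**Step 4: chain representations.** Number the final cells in order, and write a bar for the image of a measure on types.

Let $P_n$ be the empirical law. Apply Lemma A.1 to the atoms delimited by $\bot$, $\top$ and the sample endpoints. This gives $P_n=\hat k\hat F_n$, where $\hat k$ is a mixture of partitions. Each partition, with masses given by $G^*$, induces a chain with levels in the $\Gamma_i$. By (8),
$$\overline{wP_n}\le Q'\quad\text{for some }Q'\in\mathcal C(\Gamma).\tag{10}$$

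We also have $\bar P\in\mathcal C(\Phi)$. To see this, note from (4) that the censored intervals crossing any boundary between cells have $k$-mass at most one. Add a zero-length edge across that boundary to bring the mass up to one. Exact observations cross a boundary with probability zero.

For an interior cell $i$, let $\operatorname{In}(y)$ be the flow from earlier cells that ends in cell $i$ before time $y$. Let $\operatorname{Out}(y)$ be the flow to later cells that starts in cell $i$ before $y$. The total incoming and outgoing flows are equal.

For almost every $y$ in the cell, constant-sum gives
$$\operatorname{In}(y)-\operatorname{Out}(y)=e(y)+k\{I\ni y:\text{both ends of }I\text{ lie in cell }i\}\ge0.$$
We can therefore couple incoming and outgoing edges by quantiles so that arrival occurs no later than departure.

Following these couplings from $\bot$ to $\top$ produces a random chain whose levels are its arrival and departure times. It uses each crossing edge with intensity $k$, so its mean mass on $(i,j)$ is $\bar P(i,j)$ for $i<j$. Its mean mass on $(i,i)$ is $\int(\operatorname{In}-\operatorname{Out})\,dy=\bar P(i,i)$.

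**Step 5: a deterministic comparison.** Put $f_i=\min\Phi_i$ and $g_i=\min\Gamma_i$, and define
$$\Delta=\sum_{i\le j}\bar P(i,j)\max\{(g_i-f_i)^2,(g_j-f_j)^2\}.$$
We claim that every $Q'\in\mathcal C(\Gamma)$ satisfies
$$\Delta\le C\big(H^2(Q',\bar P)+\eta\big).\tag{11}$$

Let cell $i$ be heavy, frozen at stage $s$. A chain visiting it has at most three types touching it, each of mass at most $D_s$. Thus the integral of $s/D_s$ over these types is at most $3s\theta_i$, where $\theta_i$ is the visiting weight.

For $\bar P$, condition (7) gives $s\le3\lambda\theta_i$. Lemma A.3 therefore applies to $\bar P$ with reference levels $f_i$. We also obtain
$$|\Gamma_i|,|\Phi_i|\le3\lambda\quad\text{for every final cell.}\tag{12}$$

Now fix a chain representation of $Q'$. Call a heavy cell *deficient* if its visiting weight in this representation is below $s/(12\lambda)$. At such a cell, the $Q'$-integral of $s/D_s$ is at most $\Lambda_i/4$. Since $s/D_s\le1$, the types touching the cell contribute at least
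$$\big(\sqrt{\Lambda_i}-\sqrt{\Lambda_i/4}\big)^2\ge\frac{s^2}{4\lambda}$$
to $H^2(Q',\bar P)$.

Treat the deficient cells from left to right. In every chain visiting such a cell $i$, replace each level at or before that cell by its minimum with $g_i$. All levels remain in their intervals $\Gamma_j$, and all levels at cell $i$ become $g_i$. Previously treated cells are unaffected.

This operation changes the mixture by at most $2s\theta_i\le s^2/(6\lambda)$ in $\ell^1$. Each type touches at most two cells, so the total change is at most $CH^2(Q',\bar P)$.

The modified mixture satisfies the hypothesis of Lemma A.3 with reference levels $g_i$. Apply that lemma to both mixtures. The two resulting laws have squared Hellinger distance at most $C(H^2(Q',\bar P)+\eta)$. Lemma A.1(iii) now gives (11).

**Step 6: the probability bound.** We use the following inequality of Csiszár (1984). If $\mathcal A$ is a closed convex set of laws on a finite alphabet, then
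$$\Pr(P_n\in\mathcal A)\le\exp\Big(-n\inf_{Q\in\mathcal A}\mathrm{KL}(Q\|P)\Big).$$

Fix a record, and reduce each observation to its type and its value of $w$. On this finite alphabet, let $\mathcal A$ consist of the laws $Q$ with $\overline{wQ}\le Q'$ for some $Q'\in\mathcal C(\Gamma)$. This set is closed and convex.

For such $Q$ and $Q'$, (8) gives
$$\|\bar Q-Q'\|_1\le2\int(1-w)\,dQ\le C\eta+4H^2(Q,P).$$
By (11), $\Delta\le C(\mathrm{KL}(Q\|P)+\eta)$. Hence
$$\Pr(P_n\in\mathcal A)\le\exp\{-n(\Delta/C-\eta)\}.$$

By (10), $P_n\in\mathcal A$ for the record produced by $\hat F_n$. A union bound over the records shows that, with probability at least $1-e^{-x}$, this record has
$$\Delta\le C\Big(\eta+\frac1{n\delta}+\frac xn\Big).$$
Finally, (9) and (12) give $d^2(\hat F_n)\le C(\Delta+\eta)$. ∎

### B.4. Proof of Theorem 4.3

Take $J=1$ for the assertion about $\hat F_n$, and $J=\lceil\log n\rceil$ for arbitrary estimators. We will fix a small $\varepsilon>0$, then a large $C_0$, and then let $n\to\infty$. The constants $c,C$ do not depend on $\varepsilon$ or $C_0$.

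**Step 1: two priors.** For $z\ge0$, put
$$g(z)=\frac{6+z+\sqrt{(z+2)^2+8}}4,\qquad a(z)=\frac{g(z)}{g(z)-1},\qquad b(z)=\frac{(1+z)g(z)}{2g(z)-1}.$$
Direct calculation gives $a+b=g>2$, $a\ge1$ and $b\ge\frac12$.

Let $\varphi(z)=(g(z)-g(0))/z-\frac12$ and $B=1+1000J^2$. Then $|\varphi(z)|\le0.37/z$ and $\varphi(10)-\varphi(1)>0.04$.

No polynomial of degree at most $J$ is within $0.01$ of $\varphi$ on $[1,B]$. Indeed, such a polynomial would be bounded by one. Markov's polynomial inequality would bound its derivative by $2J^2/(B-1)=0.002$, forcing $\varphi(10)-\varphi(1)\le0.038$.

By Hahn–Banach duality, there are probability measures $\nu_\pm$ on $[1,B]$ with equal moments through degree $J$ and with $\int\varphi\,d(\nu_+-\nu_-)\ge0.02$. Let $\pi_\pm$ equal $z^{-1}\nu_\pm(dz)$ on $[1,B]$, with the remaining mass at zero.

The measures $\pi_\pm$ also have equal moments through degree $J$. The two means $\int g\,d\pi_\pm$ differ by at least $0.02$, and their average $\bar g$ lies in $[2,3]$.

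**Step 2: the observation law.** Let $\rho$ be an integer with $8\le\rho\le(nJ)^{1/5}$. All estimates below are uniform in $\rho$. Set
$$h_0=C_0\sqrt{nJ/\rho},\qquad p=\lceil\varepsilon\rho\sqrt{h_0}\rceil,\qquad h=p\lceil h_0/p\rceil,\qquad m=\rho h,\qquad\theta=\frac1{h+1}.$$
Since $h_0\ge\rho^2$, we have $p\le h_0\le h\le2h_0$ for large $n$. Also $h\ge n^{2/5}$ and $m\le2C_0(nJ)^{3/5}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[\frac14,\frac34]$ and equals one on $[\frac13,\frac23]$. Put
$$\lambda=c_1p/m\asymp\varepsilon\sqrt\theta,\qquad D_i=\lambda\chi(i/m)\sin(2\pi i/p).$$
Choose the absolute constant $c_1$ so that $m|D_i-D_{i-1}|\le1/300$.

For a sign $\sigma\in\{-1,1\}$, draw $z_1,\dots,z_m$ independently from mixtures of $\pi_\pm$ chosen so that
$$\mathbb E\,g(z_i)=\bar g\{1+\sigma m(D_i-D_{i-1})\}.$$

Let $C_i=((i-1)/m,i/m]$, with left half $A_i$ and right half $B_i$. These halves are the atoms. For $1-h\le i\le m-1$, define the window
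$$W_i=\Big(\frac im,\ \frac{i+h-1/2}m\Big]\cap(0,1].$$
Each $A_j$ lies in $h$ windows, and each $B_j$ lies in $h-1$ windows. Define a measure on these intervals by
$$\Lambda_z(W_i)=\theta|W_i|,\qquad\Lambda_z(A_i)=\Lambda_z(C_i)=\frac\theta{m\bar g},\qquad\Lambda_z(B_i)=\frac{\theta(1+z_i)}{m\bar g}.$$
Coinciding intervals are counted separately.

Let $P_z$ be $\Lambda_z$ normalized, and factor $P_z=k_zF_z$ by Lemma A.1(ii). Every atom has positive $F_z$-mass; spread this mass uniformly over the atom. By Lemma A.1(i), $P_z$ arises from $F_z$ under independent monitoring, with $\sum_Ik_z(I)-1$ visits on average.

**Step 3: locating $F_z$.** Put $N=\lfloor h^{1/4}\rfloor$. Divide $\{1,\dots,m\}$ into consecutive blocks of between $N$ and $2N$ indices. Call $z$ *good* for $\sigma$ if every block sum of $g(z_i)$ is within a factor $1\pm\varepsilon^2$ of its mean. Since $g(z_i)\le CB$, Hoeffding's inequality shows that $z$ is good with probability $1-o(1)$.

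Fix a good $z$. Give $A_i$ and $B_i$ the masses $a(z_i)/(m\bar g)$ and $b(z_i)/(m\bar g)$. Then rescale each block to its mean total mass. The result is a probability distribution $F^\circ$ whose atoms have mass at least $c/m$, and
$$F^\circ(t)=t+\sigma D_i+O(N/m)\qquad(t\in C_i).\tag{13}$$

Put $\zeta_i=\sigma\rho(D_{i+h}-D_i)$. Assign the flows
$$W_i:\ \theta(1-\zeta_i),\qquad C_i:\ \frac\theta{g(z_i)},\qquad A_i:\ \theta-\frac\theta{g(z_i)},\qquad B_i:\ 2\theta-\frac\theta{g(z_i)}.$$
Without the terms $\zeta_i$, this would be a unit flow.

Since $p$ divides $h$, we can write $\zeta_i=\lambda\omega_i\sin(2\pi i/p)$, where $|\omega_i|\le C$ and $|\omega_{i+1}-\omega_i|\le C/m$. Summing period by period bounds the sum of any $h$ consecutive $\zeta_i$ by $C\lambda hp/m$ in absolute value. The total flow through any atom therefore differs from one by at most
$$C(\lambda^2+\theta\lambda)\le C\varepsilon^2\theta.$$
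Correct this error on the singletons, whose flows are at least $\theta/2$. We obtain a unit flow $k^\circ$. Put $P^\circ=k^\circ F^\circ$.

On the intervals $A_i,B_i,C_i$, we have $P^\circ/\Lambda_z=1+O(\varepsilon^2)$. These intervals have total $\Lambda_z$-mass $O(\theta)$.

For windows, note that $\zeta_i=0$ whenever $W_i$ is truncated at zero or one. Hence (13) gives $F^\circ(W_i)=|W_i|(1+\zeta_i)+O(N/m)$ for every $i$. Thus
$$\sum_i\frac{(P^\circ(W_i)-\Lambda_z(W_i))^2}{\Lambda_z(W_i)}\le C\lambda^4+\frac{C\theta N^2}{m^2}\sum_i\frac1{|W_i|}\le C\lambda^4+\frac{C\theta N^2\log h}h=o(\theta).$$
It follows that $H^2(\Lambda_z,P^\circ)\le C\varepsilon^4\theta$. In particular, $\Lambda_z$ has total mass $1+o(1)$. Normalization at most doubles $H$, so
$$H^2(P_z,P^\circ)\le C\varepsilon^4\theta.$$

Write $\|\psi\|^2=m^{-1}\sum_{i=0}^{m-h}\psi(i/m)^2$. For these indices, $P_z(W_i)\ge1/(4m)$. The definition of $d$ and Lemma A.1(iii) therefore give
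$$d^2(G)\ge\tfrac14\|G-F_z\|^2,\qquad\|F_z-F^\circ\|\le C\varepsilon^2\sqrt\theta.\tag{14}$$
The second inequality of Lemma A.1(iii) gives
$$\sum_Ik_z(I)\le2\sum_Ik^\circ(I)+CmH^2(P_z,P^\circ)\le C_2\rho,$$
where $C_2\ge1$ is absolute. So every good model belongs to $\mathcal I(C_2\rho)$.

Finally, $m^{-1}\sum_iD_i^2\ge c\lambda^2$ and $N/m=o(\sqrt\theta)$. Fix $\varepsilon$ small enough. By (13) and (14), good vectors $z^+,z^-$ for the two signs satisfy
$$\|F_{z^+}-F_{z^-}\|\ge c_3\lambda,\tag{15}$$
with $c_3>0$ absolute.

**Step 4: coupling the samples.** Given $z$, draw independent Poisson counts with means $4n\Lambda_z(I)$. Only the counts of the $B_i$ depend on $z$. Each is the sum of independent Poisson variables with means $\tau$ and $\tau z_i$, where
$$\tau=\frac{4n\theta}{m\bar g}\le\frac2{C_0^2J}.$$

Let $p_j^\pm$ be the probabilities of the second variable after averaging over $z_i$ under the two signs. Expand $e^{-\tau z}(\tau z)^j/j!$ in powers of $z$. The matched moments cancel, so
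$$\sum_jj\,|p_j^+-p_j^-|\le\sum_{r>J}\frac{r(2\tau B)^r}{r!}.$$
Couple these variables maximally, independently over $i$, and share all other counts. Then draw each $z^\pm$ from its conditional law given its counts.

Let $U$ be the number of unshared observations. For large $C_0$, the preceding bound gives
$$\mathbb EU\le m/n^2=o(1)\quad\text{if }J=\lceil\log n\rceil,$$
$$\mathbb EU\le Cm\tau^2\le Cn\theta/C_0^2\quad\text{if }J=1.$$

Give the observations independent uniform arrival times, with shared times for shared observations. Keep the first $n$ on each side. If a side has fewer than $n$, complete it with fresh draws from its own law; this has probability $o(1)$.

Given its own $z$, each sample is now independent and identically distributed from $P_z$. Unless completion was needed, the two samples have at least $n-U$ observations in common.

If $J=\lceil\log n\rceil$, the samples agree with probability $1-o(1)$. So do the two values of any estimator, using shared randomness if necessary.

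If $J=1$, the empirical laws satisfy $H^2(P_n^+,P_n^-)\le2U/n$ with probability $1-o(1)$. By the Chernoff bound, all the windows $W_0,\dots,W_{m-h}$ have empirical mass at least $c/m$, also with probability $1-o(1)$. Lemma A.1(ii)–(iii) and Markov's inequality then give
$$\|\hat F_n^+-\hat F_n^-\|^2\le C\theta/C_0^2$$
with probability at least $3/4$. Choose $C_0$ so large that the right side is at most $(c_3\lambda/2)^2$.

**Step 5: conclusion.** In both cases, with probability at least $1/2$, both vectors are good and the two estimates are within $c_3\lambda/2$ of each other. By (15), one of the estimates then has error at least $c_3\lambda/4$.

By (14), some good model has risk at least $c\lambda^2$. With $\varepsilon$ and $C_0$ now fixed, this is of order $\sqrt{\rho/(nJ)}$.

For $K\ge8C_2$, take $\rho=\lfloor\min\{K/C_2,(nJ)^{1/5}\}\rfloor$.

For $1\le K<8C_2$, take $\rho=8$ and replace the schedule by the empty one with probability $1-1/(8C_2)$. This replaces observations independently by $(0,1]$. Make the same replacements for shared observations. The coupling is preserved, and the window probabilities change only by a constant factor, so the same argument applies. ∎

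### B.5. Proof of Theorem 5.1

Put $E_u=\{y:F(y)\le u\}$. For a censored observation,
$$\pi(u,F(L),F(R))=\frac{F(I\cap E_u)}{F(I)}.$$
For an exact observation, it equals $1_{E_u}(L)$. By Fubini's theorem,
$$\mathbb E\,\pi(u,F(L),F(R))=\int_{E_u}c\,dF.$$
Since $F(E_u)=u$, this equals $u$ for every $u$ exactly when $c=1$ holds $F$-almost everywhere. ∎
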